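# Attribution-Free Fines for Private Data Commercialization

Claude

*Autonomous unpublished manuscript*

## Abstract

Contracts for differentially private data can deter adversarial buyers through post-hoc fines, provided that the seller learns who was behind an attack. We ask what she can do when she observes only the resulting loss. We show that this is enough if buyers are risk neutral and fines may be negative. For any $\epsilon$-differentially private algorithm, she can draw two outputs, give one of them to each of her $N$ buyers, and set fines so that, in expectation, every uninvolved buyer pays zero and every coalition pays exactly the privacy cost of its attack. Accuracy is unchanged, the answers are jointly $2\epsilon$-private, and the root mean square fine for a unit loss is at most $\pi\sinh\epsilon$ for every $N$. In contrast, whenever the victim's data affects the output, such fines do not exist with one common output and grow exponentially in $N$ with independent outputs. For algorithms with continuous noise, we also determine the asymptotic gain from handing out more than two outputs. As an application, the optimal revenue in the adversarial contract model of Naghizadeh and Sinha can be attained without identifying any attacker.

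## 1 Introduction

A firm that sells noisy answers to queries on personal data must expect some customers to turn those answers against the data subjects. Naghizadeh and Sinha (2018) model this as a contract design problem. A contract specifies a price, a differential privacy level, and a fine that is due if the answers are misused. The fine is what lets the seller charge an adversary more than an honest buyer for the same answers.

Their model assumes that the seller can trace every attack to a buyer, and that no adversary holds more than one contract. Both assumptions are demanding. A privacy attack need not involve a leaked copy of anything. A buyer may look at one noisy count, conclude that a subject probably has some illness, and send an anonymous tip to an insurer. The seller then sees a loss and nothing else, and many of her buyers hold answers that would have prompted the same tip. A group of buyers, or one buyer with several identities, can also pool answers before acting.

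We ask whether the seller can fine the right buyers without learning who they are. Her instrument is the noise, which she has recorded. If all buyers receive the same noise, nothing distinguishes them. If each receives independent noise, a coalition can average it away. We show that two draws of the noise, distributed at random, avoid both problems for any number of buyers. The resulting fines accuse nobody. They are correct in expectation, which is what matters to the risk-neutral buyers of the contract model.

**Technical contributions:** We allow negative fines (rebates), which are unavoidable if uninvolved buyers are to pay nothing on average. All lower bounds assume that the victim's data affects the output.

1. We show that common noise admits no suitable fines, and we compute the smallest mean square fine under independent noise. It is exponential in the number $N$ of buyers (Proposition 1).
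2. For every differentially private algorithm, we give a two-draw scheme whose mean square fine is bounded independently of $N$ (Theorem 1). It removes the tracing assumption from the contract model at no cost in expected revenue (Corollary 1).
3. We study schemes that hand out at most $d$ draws of an algorithm with continuous noise. In the limit of small $\epsilon$ and large $N$, collusion multiplies the optimal mean square fine by $1+(4\pi^2+o(1))/\ln^2 d$ (Theorem 2).
4. For such schemes, with any number of draws, the optimal worst-case fine is of order $\ln N$ (Theorem 3). For a single Laplace query, a different kind of scheme removes the logarithm (Proposition 2).

Proofs that are sketched in the text are given in full in the appendix.

## 2 Background

**Adversarial contracts**: In Naghizadeh and Sinha (2018), the seller offers contracts $(p_i,\epsilon_i,s_i)$ consisting of a price, a privacy level and a fine. An honest buyer of type $i$ is breached with probability $\gamma$ and has utility $b_i(\epsilon)-p-\gamma s$. An adversary has utility $C(\epsilon)-p-s$, and the seller loses what he gains. The steady revenue constraint is $p_i\ge(1-\phi)(p_i+\gamma s_i)$. Let $R_A^*$ be the optimal revenue when a fraction $\rho$ of buyers is adversarial, and $R^*$ the optimal revenue without adversaries. The price of adversary is $PoAdv=(1-\rho)R^*/R_A^*$.

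**Differential privacy**: An algorithm $\mathcal K$ is $\epsilon$-differentially private ($\epsilon$-DP) if changing one row of the database changes the probability of any set of outputs by a factor of at most $e^\epsilon$ (Dwork et al. 2006). Privacy levels add under composition and are preserved by post-processing.

Let $D$ be the true database, and let $D'$ be $D$ with one subject's row replaced by a default row. Let $L$ be the density of $\mathcal K(D')$ with respect to $\mathcal K(D)$. Then $e^{-\epsilon}\le L\le e^\epsilon$, and $\mathbb EL=1$ under $\mathcal K(D)$. Expanding $\mathbb E[(e^\epsilon-L)(L-e^{-\epsilon})]\ge0$ gives
$$\chi^2:=\mathbb E(1-L)^2\le4\sinh^2(\epsilon/2).\tag{1}$$
The subject's data affects the output exactly when $\chi>0$.

**Laplace noise**: Adding $\mathrm{Lap}(1/\epsilon)$ noise to a query of sensitivity one is $\epsilon$-DP. Let $\epsilon\le\eta$, and let $W$ equal $0$ with probability $\epsilon^2/\eta^2$ and be $\mathrm{Lap}(1/\epsilon)$ otherwise. For an independent $Z\sim\mathrm{Lap}(1/\eta)$,
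$$W+Z\sim\mathrm{Lap}(1/\epsilon)\tag{2}$$
(Koufogiannis, Han, and Pappas 2015, Theorem 10). A Laplace answer can therefore be post-processed into one at any lower level.

## 3 Model

A seller (she) serves $N\ge2$ buyers (each of them he), using an $\epsilon$-DP algorithm $\mathcal K$. We fix the database $D$ and one data subject. Our ways of releasing answers do not depend on the subject, so several subjects are handled by adding up their fines. Menus with several privacy levels are treated in Section 4.

**Answers**: A *release scheme* specifies, for every database, a joint distribution of answers $Y=(Y_1,\dots,Y_N)$ in which each $Y_j$ is distributed as the output of $\mathcal K$. All release schemes thus give an individual buyer the same accuracy and the same privacy level. The seller keeps a log $\omega$ of the answers and her random choices. We write $Y_S$ for the answers of a set $S$ of buyers, and $Y_{-j}$ for all answers except $Y_j$. Expectations are denoted by $\mathbb E$ when the scheme runs on $D$, and by $\mathbb E'$ when it runs on $D'$.

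A *sampling scheme* partitions the buyers at random, independently of the database, and gives each block its own independent draw of $\mathcal K$. Common noise and independent noise are the two extremes. With at most $d$ blocks, $Y$ is $d\epsilon$-DP.

**Attacks**: An *attack* by a coalition $S$ is a function $h=h(Y_S,\xi)\in[0,1]$, the normalized loss of the subject. Here $\xi$ is randomness independent of the log. The function is arbitrary and may incorporate any auxiliary information. Its *privacy cost* is
$$C(h)=\mathbb Eh-\mathbb E'h,$$
with the same function $h$ in both terms. This is the part of the expected loss that is due to the use of the subject's row. Hsu et al. (2014) bound this quantity by a multiple of $e^\epsilon-1$, which motivates the cost $C(\epsilon)$ in the contract model. As in that model, the coalition gains this cost and the seller bears it. We use the notation $C(g)=\mathbb Eg-\mathbb E'g$ for any bounded function $g$ of the answers.

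**Fines**: The seller observes the realized value of the loss. She observes neither the coalition nor the function it used. A *fine rule* charges buyer $j$ an integrable amount $s_j(h,\omega)$, with $s_j(0,\omega)=0$. The rule may depend on $D$ and on the subject.

### 3.1 Seller's fine design problem

**Definition 1.** A rule is *fair* if $\mathbb Es_j\le0$ for every attack by a coalition that does not contain $j$. It is *deterrent* if $\sum_{j\in S}\mathbb Es_j\ge C(h)$ for every attack $h$ by a coalition $S$. It is *exact* if both conditions always hold with equality.

Unless we say otherwise, coalitions may have any size. The seller wants a release scheme and a fair, deterrent rule with small fines. We call the fine for a unit loss, $\sigma_j=s_j(1,\omega)$, the *score* of buyer $j$. We measure the size of a rule by
$$V=\frac1N\sum_j\mathbb E\sigma_j^2\qquad\text{and}\qquad B=\max_j\operatorname{ess\,sup}|\sigma_j|.$$

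### 3.2 No need for nonlinear fines

**Lemma 1.** *Let $c\ge1$. Suppose a rule is fair and deterrent against coalitions of size at most $c$. Then for every $S$ with $|S|\le c$ and every bounded $g=g(Y_S)$,*
$$\mathbb E[g\sigma_j]=0\quad(j\notin S),\qquad\sum_{j\in S}\mathbb E[g\sigma_j]=C(g).\tag{3}$$
*In particular, $\mathbb E\sigma_j=0$ and $\mathbb E\sigma_j^2\ge\chi^2$. Conversely, if scores satisfy (3), then the rule $s_j=h\sigma_j$ is exact against such coalitions.*

*Proof.* The constant loss $h=1$ has cost zero, and is an attack both by the empty coalition and by $\{j\}$. Hence $\mathbb E\sigma_j=0$.

Let $A$ be an event determined by $Y_S$. Replacing $g=\mathbf 1_A$ by $1-\mathbf 1_A$ changes the sign of every term in (3). Both functions are attacks by $S$, so the inequalities of Definition 1 are equalities for them. Linearity and approximation give (3) for bounded $g$. Taking $g=1-L(Y_j)$ gives $\mathbb E[g\sigma_j]=\chi^2$, and Cauchy–Schwarz yields $\mathbb E\sigma_j^2\ge\chi^2$.

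For the converse, apply (3) to the average of $h$ over $\xi$. ∎

When $\chi>0$, the scores have mean zero and do not vanish, so rebates are necessary. For unrestricted coalitions, (3) is equivalent to
$$\mathbb E[\sigma_j\mid Y_{-j}]=0\ \text{ for all }j,\qquad\mathbb E\Big[g\sum_j\sigma_j\Big]=C(g)\ \text{ for all bounded }g(Y).\tag{4}$$

## 4 Analysis of Attribution-Free Fines

We begin with the two obvious release schemes.

**Proposition 1.** *Let $\chi>0$.*

1. *With common noise, no rule is fair and deterrent, even against single buyers.*
2. *With independent noise, the minimum of $V$ over rules that are fair and deterrent against coalitions of size at most $c$ is*
$$\frac1N\sum_{t=1}^c\binom Nt\frac{\chi^{2t}}t.$$
*For $c=N$, this is at least $\big((1+\chi^2)^N-1\big)/N^2$.*

*Proof.* With common noise, $g=1-L(Y_1)$ is also a function of $Y_2$. By (3), $\mathbb E[g\sigma_1]$ would equal both $\chi^2$ and $0$.

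With independent noise, the functions $\ell_A=\prod_{j\in A}(L(Y_j)-1)$ are orthogonal. For nonempty $A$ they satisfy $\mathbb E\ell_A^2=\chi^{2|A|}=-C(\ell_A)$. Bessel's inequality, Cauchy–Schwarz and (3) give
$$NV\ge\sum_{1\le|A|\le c}\ \sum_{j\in A}\frac{\mathbb E[\ell_A\sigma_j]^2}{\chi^{2|A|}}\ge\sum_{1\le|A|\le c}\frac{\chi^{2|A|}}{|A|}.$$
Equality holds for $\sigma_j=-\sum_{A\ni j,\,|A|\le c}\ell_A/|A|$. These scores satisfy (3), because $\mathbb E[\ell_A\mid Y_S]=\ell_A\mathbf 1_{A\subseteq S}$ and $\sum_{A\subseteq S}\ell_A=\prod_{j\in S}L(Y_j)$. ∎

Without collusion, independent noise and the score $1-L(Y_j)$ attain the lower bound $\chi^2$. Once pairs can collude, $V$ grows linearly in $N$. Algorithm 1 avoids any such growth.

---

**Algorithm 1: Two-draw scheme**

**Input:** Positive weights $w_0,\dots,w_N$ with sum one. Write $F_m=w_0+\dots+w_m$.

*At the time of sale:*

1. Draw $X_0,X_1$ independently from $\mathcal K(D)$.
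2. Draw $M$ with $\Pr[M=m]=w_m$, and a uniformly random set $T$ of $M$ buyers.
3. Give $X_1$ to the buyers in $T$, and $X_0$ to the others.

*After observing a loss $h$:*

4. With $L_i=L(X_i)$, set $a_0=\frac12(1-L_0)(1+L_1)$ and $a_1=\frac12(1-L_1)(1+L_0)$.
5. Set $\psi_m=(1-F_m)a_1-F_ma_0$ for $0\le m<N$.
6. Charge buyer $j$ the amount $h\sigma_j$, where
$$\sigma_j=\frac{\psi_{M-1}}{Mw_M}\ \text{ if }j\in T,\qquad\sigma_j=-\frac{\psi_M}{(N-M)w_M}\ \text{ if }j\notin T.$$

---

We use two choices of weights. The *arcsine weights* are $w_m=u_mu_{N-m}$, where $u_m=\binom{2m}m4^{-m}$. They sum to one because $\sum_m u_mx^m=(1-x)^{-1/2}$. They arise from drawing a bias from the arcsine law and placing each buyer in $T$ independently with that bias, as in one position of the code of Tardos (2008). With $H_N=\sum_{r\le N}1/r$, the *harmonic weights* are
$$w_m=\frac1{2H_N}\left(\frac1m+\frac1{N-m}\right),$$
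where a term with zero denominator is omitted.

**Theorem 1.** *For every $\epsilon$-DP algorithm $\mathcal K$ and every $N$, Algorithm 1 has the following properties.*

1. *Accuracy and privacy: each $Y_j$ is distributed as $\mathcal K(D)$, and $Y$ is $2\epsilon$-DP.*
2. *Exactness: the fines are exact against all coalitions.*
3. *Mean square fine: with arcsine weights,*
$$\mathbb E\sigma_j^2\le\pi^2\chi^2(1+\chi^2/4)\le\pi^2\sinh^2\epsilon.$$
4. *Largest fine: with harmonic weights, $B\le(e^{2\epsilon}-1)H_N$.*

*Proof.* Part 1 holds because Algorithm 1 is a sampling scheme with at most two blocks.

**Uninvolved buyers:** Fix $X_0,X_1$ and a set $U$ of $m$ buyers that does not contain $j$. The events $T=U\cup\{j\}$ and $T=U$ have probabilities $w_{m+1}/\binom N{m+1}$ and $w_m/\binom Nm$. Their contributions to the expectation of $\sigma_j$ are
$$\frac{\psi_m}{(m+1)\binom N{m+1}}\qquad\text{and}\qquad-\frac{\psi_m}{(N-m)\binom Nm},$$
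which cancel. Since $Y_{-j}$ is determined by $X_0$, $X_1$ and $T\setminus\{j\}$, the first condition in (4) holds.

**Coalitions:** Let $g(Y)$ be bounded. Put $g_m=\mathbb E[g\mid X_0,X_1,M=m]$ and $\bar g=\sum_mw_mg_m$. The scores add up to $(\psi_{M-1}-\psi_M)/w_M$, where we set $\psi_{-1}=\psi_N=0$. Summation by parts gives
$$\mathbb E\Big[g\sum_j\sigma_j\,\Big|\,X_0,X_1\Big]=\sum_{m=0}^{N-1}\psi_m(g_{m+1}-g_m)=a_1(\bar g-g_0)+a_0(\bar g-g_N).$$
When $M=0$, nobody holds $X_1$, so $g_0$ depends only on $X_0$. Since $\mathbb E[a_1\mid X_0]=0$, we have $\mathbb E[a_1g_0]=0$. Symmetrically, $\mathbb E[a_0g_N]=0$. Finally, $a_0+a_1=1-L_0L_1$, so
$$\mathbb E\Big[g\sum_j\sigma_j\Big]=\mathbb E[(1-L_0L_1)\bar g]=\mathbb Eg-\mathbb E'g.$$
This proves (4), and hence part 2.

**Mean square fine:** Each $\psi_m$ is a convex combination of $a_1$ and $-a_0$. Therefore $\mathbb E\psi_m^2\le\mathbb Ea_0^2=\chi^2(1+\chi^2/4)$, which is at most $\sinh^2\epsilon$ by (1). Moreover,
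$$\mathbb E\sigma_j^2=\sum_{m=0}^{N-1}\frac{\mathbb E\psi_m^2}N\left(\frac1{(m+1)w_{m+1}}+\frac1{(N-m)w_m}\right).$$
Let $x=m+\frac12$ and $y=N-m-\frac12$. The identity $(m+1)u_{m+1}=(m+\frac12)u_m$ shows that the coefficient of $\mathbb E\psi_m^2$ is $1/(xy\,u_mu_{N-1-m})$. By Wallis' inequality $u_m^2\ge1/(\pi(m+\frac12))$, this coefficient is at most $\pi^2u_mu_{N-1-m}$. These bounds sum to $\pi^2$.

**Largest fine:** We have $|\psi_m|\le\max_i|a_i|\le(e^{2\epsilon}-1)/2$. With harmonic weights, both denominators in step 6 are at least $1/(2H_N)$ whenever they are used. ∎

The bounds on $\psi_m$ do not depend on the weights. Averaging the two weight vectors therefore gives parts 3 and 4 together, each with an additional factor of two.

**Privacy of the fines**: The scores depend on the database, so announcing them could itself leak information. Given $X_0$, $X_1$ and $T$, however, this dependence is only through $a_0$ and $a_1$. Each lies in a fixed interval of length $e^{2\epsilon}-1$. The seller can add independent $\mathrm{Lap}(2(e^{2\epsilon}-1)/\epsilon')$ noise to both. For the given subject, all answers and scores together are then $(2\epsilon+\epsilon')$-DP. The fines remain exact because they are linear in $a_0,a_1$. The bound in part 3 increases by $8\pi^2(e^{2\epsilon}-1)^2/\epsilon'^2$, which is again independent of $N$.

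**Price of Adversary**: We return to menus of contracts. Let $\mathcal K$ answer each query at the highest level at which that query is offered. Buyer $j$ receives $Y_j$, degraded by (2) to the levels he bought. The added noise can be counted as part of $\xi$, so Theorem 1 applies, with $\epsilon$ equal to the sum of these highest levels.

We read $C(\epsilon_i)$ as the largest cost of an attack available to a holder of contract $i$. We keep the accounting of the contract model: the losses from separate attacks add, and an honest buyer is breached independently with probability $\gamma$. A breach results in an attack of the largest cost. The seller observes only the total loss $h$. Since our fines are linear, its normalization is immaterial.

**Corollary 1.** *In this setting, with rebates allowed, the seller can attain $R_A^*$ without identifying any attacker. Suppose further that the optimal non-adversarial contracts $(p_i^*,\epsilon_i^*,0)$ satisfy $\gamma C(\epsilon_i^*)\le\phi p_i^*$ for all $i$. Then she can attain $PoAdv=1$, even if adversaries collude or use several identities.*

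*Proof.* Take an optimal adversarial menu. We may assume $s_i\le C(\epsilon_i)$. Otherwise, lower $s_i$ to $C(\epsilon_i)$ and raise $p_i$ so that $p_i+\gamma s_i$ is unchanged. This preserves all constraints and the revenue.

Charge a holder $j$ of contract $i$ the amount $\lambda_ih\sigma_j$, where $\lambda_i=s_i/C(\epsilon_i)\in[0,1]$. If $C(\epsilon_i)=0$, take $\lambda_i=1$. By exactness, attacks by other buyers contribute zero to his expected fine, and an attack $h_j$ using his own answer contributes $\lambda_iC(h_j)$. An honest buyer therefore expects to pay $\gamma s_i$. An adversary obtains $(1-\lambda_i)C(h_j)-p_i$, whose maximum is $C(\epsilon_i)-s_i-p_i$. These are the payoffs of the original model.

For the second claim, take $s_i=C(\epsilon_i^*)$ and $p_i=p_i^*-\gamma s_i$. The hypothesis is exactly the steady revenue constraint. Now every $\lambda_i$ equals one, so any coalition's expected fine equals its gain, and it does not profit from buying. ∎

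## 5 Optimal Size of the Fines

For small $\epsilon$, the bound of Theorem 1 is about $\pi^2$ times the lower bound $\chi^2$. More draws close this gap, at the expense of joint privacy. The next result gives the rate. In it, $o(1)$ denotes terms that depend only on $d$ and vanish as $d\to\infty$.

**Theorem 2.** *Let $d$ be sufficiently large.*

1. *For every $\epsilon$-DP algorithm and every $N$, some sampling scheme with at most $d$ blocks has an exact rule with*
$$V\le\chi^2(1+\chi^2)^{d-1}\left(1+\frac{4\pi^2+o(1)}{\ln^2d}\right).$$
2. *Suppose $\chi>0$ and $\mathcal K(D)$ has no atoms. For any sequence of sampling schemes with at most $d$ blocks, and any fair and deterrent rules,*
$$\liminf_{N\to\infty}V\ge\chi^2\left(1+\frac{4\pi^2-o(1)}{\ln^2d}\right).$$

*Proof Sketch.* The upper bound assigns buyers to draws using random weights spread over a logarithmic range of length about $\ln d$. For the lower bound, the coalition weights each distinct answer by a function of the number of buyers holding it. Both arguments reduce to minimizing Fisher information over densities on an interval of that length. ∎

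Taking $d=\lceil\epsilon^{-1/2}\rceil$ gives $V=(1+o(1))\chi^2$ as $\epsilon\to0$, uniformly in $N$, with joint privacy level $O(\sqrt\epsilon)$. By Lemma 1, this value of $V$ is asymptotically optimal among all release schemes, even those that ignore collusion.

The largest fine behaves differently. No number of draws removes the logarithm in Theorem 1.

**Theorem 3.** *Suppose $\chi>0$ and $\mathcal K(D)$ has no atoms, and let $\beta=\mathbb E\sqrt L<1$. For every sampling scheme and every fair and deterrent rule,*
$$B\ge\frac{(1-\beta)^4}7\ln N.$$

*Proof Sketch.* Every partition has either a large block or many blocks. We use this to construct a statistic of cost $\Omega(\ln N)$ on which the total influence of the individual buyers is bounded. ∎

The restriction to sampling schemes matters.

**Proposition 2.** *Let $\mathcal K$ answer one real query of sensitivity one with $\mathrm{Lap}(1/\epsilon)$ noise, where $0<\epsilon\le1$. For every $N$, some release scheme has an exact rule with $B\le8\sqrt\epsilon$.*

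*Proof Sketch.* Split the noise as in (2), with $W$ common to all buyers and $Z$ drawn separately for each. The score is the sign of the buyer's own noise times a function of $W$. ∎

This scheme does not retain the joint $2\epsilon$-DP guarantee of Algorithm 1.

## 6 Numerical Example

Consider a counting query to which the subject contributes one, with Laplace noise, $\epsilon=0.1$ and $N=10{,}000$. Here $\chi^2=\frac23e^\epsilon+\frac13e^{-2\epsilon}-1\approx0.00969$. The table evaluates Proposition 1 and Theorem 1.

| Release scheme | Coalitions deterred | Joint privacy level | $\sqrt V$ |
|---|---|---|---|
| Common noise | none | $0.1$ | no rule exists |
| Independent noise | size $1$ | $1000$ | $0.098$ |
| Independent noise | size at most $2$ | $1000$ | $0.49$ |
| Independent noise | size at most $3$ | $1000$ | $2.3$ |
| Independent noise | all | $1000$ | above $10^{16}$ |
| Two draws, arcsine weights | all | $0.2$ | at most $0.31$ |

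With harmonic weights, no fine or rebate exceeds $2.2$ times the observed loss.

## 7 Related Work

The contract model and the price of adversary are due to Naghizadeh and Sinha (2018), who take the tracing of attacks as given. Our definition of privacy cost follows Hsu et al. (2014).

The closest work combines privacy with fingerprinting. Yilmaz and Ayday (2020) consider using local privacy noise as a fingerprint, point out the conflict between the two goals, and study the resulting trade-off. Ji et al. (2021) design a fingerprinting mechanism with entry-level differential privacy. Golle, McSherry, and Mironov (2006) make leaks by a data collector produce evidence that forfeits a bond. These works obtain evidence against a party from leaked data. We obtain only correct expected payments. In return, we need no leaked data, and Theorem 1 covers every private algorithm, every attack and every coalition size, even for a single query.

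Our construction draws on traitor tracing. Interpolating between "nobody holds this version" and "everybody does" goes back to Chor, Fiat, and Naor (1994) and Boneh and Shaw (1998). The arcsine bias, with scores that have mean zero for innocent users, is due to Tardos (2008). Fingerprinting codes rely on a marking assumption, which prescribes what a coalition outputs when all its members hold the same symbol. We make no such assumption, because the coefficients $a_0,a_1$ cancel the two boundary terms in expectation. Bun, Ullman, and Vadhan (2014) use fingerprinting codes to prove lower bounds for differential privacy. There the parties traced are the data subjects.

Correlated noise is used to limit joint privacy loss by Koufogiannis, Han, and Pappas (2015) and Andersson et al. (2025). Identical answers for buyers at the same level serve that purpose best, but by Proposition 1 they rule out fair and deterrent fines.

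In economics, payments based on likelihood ratios appear in Holmström (1979), and liability proportional to the probability of causation appears in Shavell (1985). The single-buyer score $1-L(Y_j)$ is an instance of these ideas. Rahman and Obara (2010) use secret randomization to provide incentives in teams. The equal division of interaction terms in Proposition 1 is that of Shapley (1953). The constant in Theorem 2 comes from the classical squared-cosine minimizer of Fisher information on an interval; see Bickel (1981).

## 8 Conclusion

We showed that a seller of differentially private answers can charge every coalition the privacy cost of its attack, in expectation, without learning who attacked. Two draws of the noise suffice for any number of buyers. The guarantee relies on observable losses, rebates and risk neutrality. Its interpretation as deterrence also relies on the zero-sum adversary of the contract model, since a party who gains nothing from a loss might cause one to collect a rebate. We leave open whether the largest fine can be bounded independently of $N$ for bundles of many Laplace queries.

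## References

Andersson, J. D.; Retschmeier, L.; Nelson, B.; and Pagh, R. 2025. Private lossless multiple release. arXiv:2505.22449.

Bickel, P. J. 1981. Minimax estimation of the mean of a normal distribution when the parameter space is restricted. *Annals of Statistics* 9(6).

Boneh, D., and Shaw, J. 1998. Collusion-secure fingerprinting for digital data. *IEEE Transactions on Information Theory* 44(5).

Bun, M.; Ullman, J.; and Vadhan, S. 2014. Fingerprinting codes and the price of approximate differential privacy. In *STOC*.

Chor, B.; Fiat, A.; and Naor, M. 1994. Tracing traitors. In *CRYPTO*.

Dwork, C.; McSherry, F.; Nissim, K.; and Smith, A. 2006. Calibrating noise to sensitivity in private data analysis. In *TCC*.

Golle, P.; McSherry, F.; and Mironov, I. 2006. Data collection with self-enforcing privacy. In *CCS*.

Holmström, B. 1979. Moral hazard and observability. *Bell Journal of Economics* 10(1).

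Hsu, J.; Gaboardi, M.; Haeberlen, A.; Khanna, S.; Narayan, A.; Pierce, B. C.; and Roth, A. 2014. Differential privacy: An economic method for choosing epsilon. arXiv:1402.3329.

Ji, T.; Ayday, E.; Yilmaz, E.; and Li, P. 2021. Privacy-preserving database fingerprinting. arXiv:2109.02768.

Koufogiannis, F.; Han, S.; and Pappas, G. J. 2015. Gradual release of sensitive data under differential privacy. arXiv:1504.00429.

Naghizadeh, P., and Sinha, A. 2018. Adversarial contract design for private data commercialization. arXiv:1810.07608. Conference version in *EC* 2019.

Rahman, D., and Obara, I. 2010. Mediated partnerships. *Econometrica* 78(1).

Shapley, L. S. 1953. A value for $n$-person games. In *Contributions to the Theory of Games II*.

Shavell, S. 1985. Uncertainty over causation and the determination of civil liability. *Journal of Law and Economics* 28(3).

Tardos, G. 2008. Optimal probabilistic fingerprint codes. *Journal of the ACM* 55(2).

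Yilmaz, E., and Ayday, E. 2020. Collusion-resilient probabilistic fingerprinting scheme for correlated data. arXiv:2001.09555.

## Appendix

Both lower bounds use the following consequence of (4). If $g(Y)$ and $g^{(j)}(Y_{-j})$ are bounded, then
$$C(g)=\sum_j\mathbb E\big[(g-g^{(j)})\sigma_j\big].\tag{5}$$
For a sampling scheme, denote the block sizes by $N_1\ge\dots\ge N_J$ and the corresponding draws by $X_1,\dots,X_J$. If $\mathcal K(D)$ has no atoms, these draws are almost surely distinct under both databases. The partition can then be read from $Y$. Throughout, $L_i=L(X_i)$.

### Theorem 2

*Proof of Theorem 2.*

**The scheme:** Let $\Lambda=\ln d-8\ln\ln d$, and define
$$z(x)=\begin{cases}e^{3x/2},&x<0,\\[2pt]\big(1+\frac\Lambda\pi\sin\frac{\pi x}\Lambda\big)^2,&0\le x\le\Lambda,\\[2pt]0,&x>\Lambda,\end{cases}\qquad y(x)=\int_0^\infty z(x+t)e^{-t}\,dt.$$
Since $z(x)\le(1+x)^2$ for $x\ge0$, the constant $z_0=\int z(x)e^{-x}dx$ lies in $[2,7]$. Let $G_1,\dots,G_d$ be independent copies of a variable $G$ whose logarithm has density $z(x)e^{-x}/z_0$. If $f_G$ is the density of $G$, put
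$$\tau(u)=\frac{\Pr[G>u]}{uf_G(u)}=\frac{y(\ln u)}{z(\ln u)},\qquad0<u\le e^\Lambda.$$

Draw $X_1,\dots,X_d$ independently from $\mathcal K(D)$, and let $\theta_i=G_i/\sum_lG_l$. Given the weights, choose indices $I_1,\dots,I_N$ independently from $\theta$, and give $X_{I_j}$ to buyer $j$. Set
$$a_i=(1-L_i)\prod_{l<i}L_l,\qquad\sigma_j=\sum_ia_i\tau(G_i)\big(\mathbf 1_{I_j=i}-\theta_i\big).$$

**Size of the scores:** Given the weights and draws, $\sigma_j$ is the centered version of $a_{I_j}\tau(G_{I_j})$. Also, $\mathbb Ea_i^2=\chi^2(1+\chi^2)^{i-1}$. Let $\mu=\mathbb EG$, and let $\bar G$ be the average of $G_2,\dots,G_d$. Since $\theta_1\le G_1/((d-1)\bar G)$,
$$\mathbb E\sigma_j^2\le\chi^2(1+\chi^2)^{d-1}\cdot\frac d{d-1}\cdot\frac{\mathbb E[G\tau(G)^2]}\mu\cdot\mathbb E\frac\mu{\bar G}.\tag{6}$$
We estimate the last two factors. By Fubini's theorem, $\int y=\int z$. With all integrals taken over $(-\infty,\Lambda]$, it follows that
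$$\frac{\mathbb E[G\tau(G)^2]}\mu=\frac{\int y^2/z}{\int z}=1+\frac{\int(y-z)^2/z}{\int z}.$$
The denominator is $(1+o(1))\Lambda^3/(2\pi^2)$. For $x<0$ we have $y(x)\le7e^x$, so this region contributes $O(1)$ to the numerator.

For $0\le x\le\Lambda$ and $t>0$, we have $z(x)\ge1$ and $|\sqrt{z(x+t)}-\sqrt{z(x)}|\le1+t$. Hence
$$\frac{|z(x+t)-z(x)|}{\sqrt{z(x)}}\le2(1+t)+(1+t)^2.$$
Fix $u\in(0,1)$ and take $x=u\Lambda$. As $\Lambda\to\infty$, the quotient $(z(x+t)-z(x))/\sqrt{z(x)}$ tends to $2t\cos\pi u$. By dominated convergence, $(y-z)/\sqrt z$ at $x$ tends to $2\cos\pi u$, and it is bounded by $9$ in absolute value. A second application of dominated convergence shows that the numerator is $(2+o(1))\Lambda$. Therefore
$$\frac{\mathbb E[G\tau(G)^2]}\mu=1+\frac{4\pi^2+o(1)}{\Lambda^2}.$$

Next, $\Pr[G\le u]=2\sqrt u/z_0\le\sqrt u$ for $u\le1$. The maximum of five copies of $G$ therefore has inverse second moment at most $1+\int_1^\infty t^{-5/4}dt=5$, and their average has inverse second moment at most $125$. Since $\bar G$ is a mean of such averages, convexity gives $\mathbb E\bar G^{-2}\le125$. Moreover, $\operatorname{Var}\bar G\le e^\Lambda\mu/(d-1)$ and $\mu=O(\Lambda^3)$. By Cauchy–Schwarz,
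$$\mathbb E\frac\mu{\bar G}\le1+\sqrt{125\operatorname{Var}\bar G}=1+O(\ln^{-5/2}d).$$
Substituting in (6) proves the bound in part 1.

**Exactness:** Given the weights, the draws and the other buyers' indices, $\sigma_j$ has mean zero. This gives the first condition in (4).

For bounded $g(Y)$, let $\bar g$ be its conditional expectation given the weights and draws. This is a polynomial in $\theta$. Differentiating the probability $\prod_j\theta_{I_j}$ gives
$$G_i\frac{\partial\bar g}{\partial G_i}=\mathbb E\Big[g\sum_j(\mathbf 1_{I_j=i}-\theta_i)\,\Big|\,\text{weights, draws}\Big].$$
The right side is at most $2N\theta_i\sup|g|$ in absolute value. The preceding estimates give $\mathbb E[\theta_i\tau(G_i)^2]<\infty$, so the integrals below converge absolutely. Integrating over $G_i$ first,
$$\mathbb E\Big[g\sum_j\sigma_j\Big]=\sum_i\mathbb E\Big[a_i\int_0^{e^\Lambda}\Pr[G>u]\,\frac{\partial\bar g}{\partial G_i}\Big|_{G_i=u}du\Big]=\sum_i\mathbb E\big[a_i(\bar g-\bar g|_{G_i=0})\big].$$
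When $G_i=0$, nobody receives $X_i$, so $\bar g|_{G_i=0}$ does not depend on $X_i$. The coefficient $a_i$ has mean zero given the weights and the other draws, so the subtracted terms vanish. Since $\sum_ia_i=1-\prod_iL_i$, what remains is $C(g)$. This completes part 1.

**An inequality for block sizes:** For part 2, put $\kappa_N=V/\chi^2-1\ge0$. We may assume that $\kappa=\liminf_N\kappa_N$ is finite, and pass to a subsequence along which $\kappa_N\to\kappa$. For any real function $\varphi$ on $\{1,\dots,N\}$, let
$$g=\sum_{i=1}^J\big(\varphi(1)+\dots+\varphi(N_i)\big)(1-L_i).$$
Let $g^{(j)}$ be the same statistic computed from $Y_{-j}$. If buyer $j$ belongs to block $i$, then $g-g^{(j)}=\varphi(N_i)(1-L_i)$.

Let $Q$ be the size of the block of a uniformly random buyer. Let $Q'=\lceil UQ\rceil$, where $U$ is independent and uniform on $(0,1)$. Since $\mathbb E(1-L_i)=0$ and $\mathbb E'(1-L_i)=-\chi^2$,
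$$C(g)=N\chi^2\,\mathbb E\varphi(Q'),\qquad\sum_j\mathbb E(g-g^{(j)})^2=N\chi^2\,\mathbb E\varphi(Q)^2.$$
By (5) and Cauchy–Schwarz, $(\mathbb E\varphi(Q'))^2\le(1+\kappa_N)\mathbb E\varphi(Q)^2$ for every $\varphi$. The law of $Q'$ thus has a density with respect to the law of $Q$, with mean one and variance at most $\kappa_N$. Another application of Cauchy–Schwarz gives
$$\big(\mathbb E\varphi(Q')-\mathbb E\varphi(Q)\big)^2\le\kappa_N\,\mathbb E\varphi(Q)^2.$$

**Passing to the limit:** There are at most $d$ blocks, so $\Pr[Q\le uN]\le du$. Along a further subsequence, $\ln(N/Q)$ therefore converges in distribution to some $\zeta\ge0$ with $\Pr[\zeta>t]\le de^{-t}$. Since $|Q'-UQ|\le1$, the variable $\ln(N/Q')$ converges to $\zeta+\mathsf E$, where $\mathsf E$ is an independent standard exponential variable. Hence, for every bounded continuous $\varphi$ on the real line,
$$\big(\mathbb E\varphi(\zeta+\mathsf E)-\mathbb E\varphi(\zeta)\big)^2\le\kappa\,\mathbb E\varphi(\zeta)^2.\tag{7}$$

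Fix $0<a<\pi$. Choose a smooth, compactly supported $\varphi_0$ that equals $\tan(a(t-\frac12))$ on a neighborhood of $[0,1]$. On this neighborhood, $\varphi_0'=a(1+\varphi_0^2)$. By the tail bound, $\zeta/\ln d$ lies in the neighborhood with probability $1-o(1)$, uniformly over the possible laws of $\zeta$.

Take $\varphi(t)=\varphi_0(t/\ln d)$ and put $v=\mathbb E\varphi(\zeta)^2$. Taylor's theorem gives
$$\ln d\,\big(\mathbb E\varphi(\zeta+\mathsf E)-\mathbb E\varphi(\zeta)\big)=\mathbb E\varphi_0'(\zeta/\ln d)+o(1)=a(1+v)+o(1).$$
By (7), $\kappa v\ln^2d\ge(a-o(1))^2(1+v)^2$. Thus $v>0$, and $(1+v)^2\ge4v$ yields $\kappa\ln^2d\ge4a^2-o(1)$. The error terms depend only on $a$ and $d$. Letting $a\uparrow\pi$ proves part 2. ∎

### Theorem 3

*Proof of Theorem 3.* For a finite set $A$ of outputs, let $t(A)=1$ if $\prod_{x\in A}L(x)<1$, and $t(A)=0$ otherwise. Suppose $A$ consists of $m\ge0$ independent draws. Markov's inequality and the bound $\min(1,u)\le\sqrt u$ give
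$$\Pr[t(A)=0]\le\beta^m,\qquad\mathbb Et(A)-\mathbb E't(A)=1-\mathbb E\min\Big(1,\prod_{x\in A}L(x)\Big)\ge1-\beta^m.\tag{8}$$
Let $A_r$ be the set of outputs held by at least $r$ buyers, so that $|A_1|=J$. Define
$$g=\sum_{r\ge1}\frac{t(A_r)}r+H_J\,t(A_1),$$
and let $g^{(j)}$ be the same statistic computed from $Y_{-j}$. We condition on the partition, which has the same distribution under both databases.

**The cost is large:** The set $A_r$ is nonempty for $r\le N_1$, and $N_1J\ge N$. By (8), the conditional cost of $g$ is at least
$$(1-\beta)(H_{N_1}+H_J)\ge(1-\beta)\ln N.$$

**The total influence is small:** Removing a buyer from block $i$ changes only the set $A_{N_i}$, which loses one element. This set had at least $i$ elements. The value of $t$ can change only if it is zero before or after the removal. By (8), this has probability at most $2\beta^{i-1}$. The affected term has weight $1/N_i$, and the block has $N_i$ buyers. The first sum in $g$ therefore contributes at most $2/(1-\beta)$ to $\sum_j\mathbb E|g-g^{(j)}|$.

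The last term of $g$ changes only when the removed buyer is alone in his block. Its expected absolute change is then at most $1/J+2H_J\beta^{J-1}$. There are at most $J$ such buyers, so together they contribute at most
$$1+2J^2\beta^{J-1}\le1+2\sum_{m\ge1}m^2\beta^{m-1}\le1+\frac4{(1-\beta)^3}.$$

Averaging over partitions gives $\sum_j\mathbb E|g-g^{(j)}|\le7/(1-\beta)^3$. By (5), $(1-\beta)\ln N\le7B/(1-\beta)^3$. ∎

### Proposition 2

*Proof of Proposition 2.* Let $f$ be the query and let $\eta=2\sqrt\epsilon$. Release $Y_j=f(D)+W+Z_j$. Here $W$ is as in (2) and is common to all buyers, and the $Z_j$ are independent $\mathrm{Lap}(1/\eta)$ variables. By (2), this is a release scheme.

The variable $W$ has an atom of mass $\epsilon/4$ at zero, and elsewhere has density $\nu(w)=(1-\epsilon/4)\frac\epsilon2e^{-\epsilon|w|}$. Let $F$ be its distribution function, and let $\delta=f(D)-f(D')\in[-1,1]$. Set
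$$\sigma_j=\eta\,\operatorname{sgn}(Z_j)\,\frac{F(W+\delta)-F(W)}{\nu(W)}\,\mathbf 1_{W\ne0}.$$

**Exactness:** The variable $Z_j$ is symmetric and independent of $W$ and of the other buyers' noise. This gives the first condition in (4).

For bounded $g(Y)$, let $\bar g(w)=\mathbb E[g\mid W=w]$. Differentiating the conditional density of $Y$ shows that $\bar g$ is Lipschitz and that, almost everywhere,
$$\bar g'(w)=\mathbb E\Big[g\sum_j\eta\operatorname{sgn}(Z_j)\,\Big|\,W=w\Big].$$
Running the scheme on $D'$ amounts to replacing $W$ by $W-\delta$. By Fubini's theorem,
$$C(g)=\mathbb E[\bar g(W)-\bar g(W-\delta)]=\int\bar g'(w)\big(F(w+\delta)-F(w)\big)\,dw=\mathbb E\Big[g\sum_j\sigma_j\Big].$$

**Size of the scores:** The continuous part of the law of $W$ contributes at most $\int_0^1e^{\epsilon u}du\le e-1$ to $|F(w+\delta)-F(w)|/\nu(w)$. The atom contributes only when $|w|\le1$, and then contributes at most $e^\epsilon/(2(1-\epsilon/4))\le2e/3$. The sum is less than $4$, so $B\le4\eta=8\sqrt\epsilon$. ∎
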